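# Tight relative estimation of the divergence between autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two models generate strings of length $n$ one token at a time, and each can only be asked for a random next token after a chosen prefix. The task is to estimate their Kullback–Leibler divergence $D$ to relative error $\epsilon$. The standard unbiased method needs on the order of $n^2/(\epsilon^2D^2)$ queries. This work gives a method that needs $O(n\ln(2+n/D)/(\epsilon^2D))$ queries when the alphabet, the next-token likelihood ratios and a normalized second moment are bounded. A lower bound matches this up to a constant, logarithm included. The method applies two stages of sampling to an unbiased estimate built from a pair of stopped random walks.

## 1 Introduction

Suppose that $P$ and $Q$ are models that produce strings of $n$ tokens from an alphabet of size $K$. For every prefix $h$ they specify next-token distributions $P(\cdot\mid h)$ and $Q(\cdot\mid h)$, which are hidden. A *query* names a model and a prefix, and returns one fresh draw from that distribution. For $X\sim P$, set
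$$
\ell=\ln\frac{P(X)}{Q(X)},\qquad D=\mathbb E(\ell),\qquad V=\mathbb E(\ell^2).
$$
The quantity to be estimated is the Kullback–Leibler divergence $D$.

This divergence is the usual measure of how far a language model has moved under fine-tuning or distillation [2]. Two such models are often close, so relative error is the natural criterion. An estimate $\hat D$ is an *$(\epsilon,\delta)$-randomized approximation scheme* (ras) for a class of pairs if
$$
\mathbb P(|\hat D/D-1|>\epsilon)\le\delta
$$
for every pair in the class. Its running time is its expected number of queries.

Some restriction on the pair is needed even when $n=1$ [4, 11]. For known $B\ge2$ and $\beta\ge1$, let $\mathcal C(n,K,B,\beta)$ contain the pairs with $D>0$ for which
$$
P(a\mid h)\le B\,Q(a\mid h)\ \text{ for all }a,h,\qquad\text{and}\qquad V\le\beta D. \tag{1}
$$
The second condition is automatic for $\beta=2+n\ln B$, by the following standard fact.

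**Theorem 1.1.** *If distributions $p,q$ satisfy $p\le e^cq$ with $c\geq 0$, then $\sum p\ln^2(p/q)\le(2+c)\sum p\ln(p/q)$.*

*Proof.* The function $e^{-x}-1+x$ is at least $x^2/2$ for $x\le0$. For $x\ge0$ it is at least $x^2/(2+x)$, which is a rearrangement of $\tanh(x/2)\le x/2$. Put $x=\ln(p/q)$, average under $p$, and use $\mathbb E(e^{-x})\le1$. ∎

If the probabilities were visible, averaging $\ell$ over about $\beta/(\epsilon^2D)$ strings would suffice. When they are hidden, the usual tool is inverse binomial sampling [6, 17]. It rests on the identity $\mathbb E(H_G)=-\ln p$, where $G$ counts the failures before a success of probability $p$ and $H_j=1+1/2+\cdots+1/j$.

**$\textsf{IBS}$**

1. Draw $X\sim P$.
2. For each $t$, query $P$ at $X_{<t}$ until the answer is $X_t$, and let $G_t$ be the number of failures. Obtain $G_t'$ from $Q$ in the same way.
3. Return $\sum_t(H_{G_t'}-H_{G_t})$.

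This is unbiased, but its noise does not shrink as the models approach each other. When both models produce nearly fair bits, the variance and the cost are each of order $n$. Relative error $\epsilon$ then takes on the order of $n^2/(\epsilon^2D^2)$ queries.

The closest earlier result is due to Blanca, Chen, Štefankovič and Vigoda [3]. They take $Q$ to be known and allow the stronger *subcube queries*, which return a whole string conditioned on any chosen coordinates. Their nested estimate reaches additive error $\alpha$ with about $n^4/\alpha^4$ queries.

Nearly linear bounds are known for testing whether $P=Q$ [1, 3], but those tests do not estimate the divergence. Total variation distance has been studied by Meel, Kumar and Pote [15] and by Price, Tian, Xun and Zhu [16].

This paper gives an $(\epsilon,\delta)$-ras for $\mathcal C(n,K,B,\beta)$ with running time
$$
O\!\left(\frac{n\ln B\,\big(\beta+KB+K\ln(2+n/D)\big)}{\epsilon^2D}\,\ln\frac2\delta\right). \tag{2}
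$$
It also shows that for fixed $K$ and $B$, over the range of parameters in Theorem 4.1, the best possible running time is
$$
\Theta\!\left(\frac{n\,\big(\beta+\ln(n/D)\big)}{\epsilon^2D}\,\ln\frac1\delta\right). \tag{3}
$$
The $\beta$ term is needed even with visible probabilities, so the logarithm is the entire cost of hiding them. The $KB$ term in (2) is also needed, up to logarithmic factors. For the problem of [3], the dependence on $n$ and $\alpha$ falls to the optimal $n^2/\alpha^2$.

Section 2 builds an unbiased estimate at a single prefix. Section 3 turns it into a two-stage ras. Section 4 proves the lower bounds, and Section 5 sums up.

## 2 An unbiased estimate at one prefix

Fix a prefix, and let $p$ and $q$ be the two next-token distributions, with $q>0$ wherever $p>0$. Write
$$
d=\sum p\ln(p/q),\qquad v=\sum p\ln^2(p/q),\qquad m=(p+q)/2.
$$
The aim is an unbiased estimate of $d$ whose second moment is small when $d$ and $v$ are small.

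For a token $a$ with $m(a)>0$, set
$$
\rho=\frac{p(a)}{q(a)},\qquad s=\frac{p(a)}{p(a)+q(a)},\qquad\theta=2s-1.
$$
A *flip* for $a$ repeatedly queries one of the two models, chosen uniformly each time, until the answer is $a$. It returns $+1$ if the last model queried was $P$, and $-1$ otherwise. This is a Bernoulli race [7]. Flips are iid with mean $\theta$, and each takes $1/m(a)$ queries on average.

Since $m(a)(1+\theta)=p(a)$ and $2m(a)\theta=p(a)-q(a)$,
$$
d=\sum_a m(a)F(\theta_a),\qquad F(\theta)=(1+\theta)\ln\frac{1+\theta}{1-\theta}-2\theta, \tag{4}
$$
where $F(-1)=2$. The function $F$ has a double zero at $0$. The factor $\theta^2$ and the remaining factor are estimated separately.

### 2.1 Two stopped walks

Fix an integer $M\ge2$, and let $S_t$ be the sum of the first $t$ flips.

**$\textsf{sign}$**

1. Flip until $S_t=0$, or $|S_t|\ge\sqrt{3t\ln M}$, or $t=M$, checking at each $t\ge1$.
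2. Return $0$ if $S_t=0$, and return $S_1$ otherwise.

This is a path-counting estimate in the sense of Girshick, Mosteller and Savage [9]. Lee and Valiant [14] use a related absorbed walk to discard uninformative coins quickly.

**Theorem 2.1.** *The output of $\textsf{sign}$ has mean $\theta$. For $1\le t\le M$, the probability $a_t$ that it has not returned $0$ within $t$ flips is at most $|\theta|+3/\sqrt t$.*

*Proof.* Let $Y_t$ be $0$ if the procedure has returned $0$ within $t$ flips, and $S_1$ otherwise. The stopping rule is unchanged when all flips are negated. A path that returns $0$ has equally many flips of each sign, so its negation has the same probability and the opposite $S_1$. These paths contribute nothing to $\mathbb E(S_1)$. Hence $\mathbb E(Y_t)=\theta$, and $t=M$ gives the first claim.

By symmetry take $\theta\ge0$. Then $a_t=\theta+2\,\mathbb P(Y_t=-1)$. A stopped path with $Y_t=-1$ has more negative flips than positive ones, so it is no more likely than under a fair coin. Therefore $a_t-\theta$ is at most the value of $a_t$ for a fair coin.

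By the ballot theorem [8], a fair walk avoids zero for $t$ steps with probability $\mathbb E|S_t|/t\le t^{-1/2}$. By Hoeffding's inequality, it reaches the curved boundary by time $M$ with probability at most $2M\cdot M^{-3/2}\le2t^{-1/2}$. ∎

One walk can be long. The saving comes from running two together, since a zero in either settles their product.

**$\textsf{square}$**

1. Run two independent copies of $\textsf{sign}$, giving one flip at each step to every unfinished copy.
2. If either returns $0$, stop both and return $0$. Otherwise return the product of their outputs.

**Theorem 2.2.** *The output $Y$ of $\textsf{square}$ satisfies*
$$
\mathbb E(Y)=\theta^2,\qquad\mathbb E(Y^2)\le\min\{1,\ 2\theta^2+18/M\}.
$$
*For every $\theta$, it uses at most $40+84\ln M$ flips on average.*

*Proof.* Stopping early does not change the product, so the moments follow from Theorem 2.1 and independence.

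For $1\le t<M$, a given copy makes flip $t+1$ only if neither copy has returned $0$. This has probability $a_t^2\le2\theta^2+18/t$. If $t\ge12\theta^{-2}\ln M$, making that flip also requires $|S_t|<t|\theta|/2$. By Hoeffding's inequality this has probability at most $e^{-t\theta^2/8}\le M^{-3/2}$. Summing over $t$, each copy uses at most
$$
1+24\ln M+18(1+\ln M)+1
$$
flips on average. ∎

### 2.2 The remaining factor

The rest of $F$ is handled by inverse sampling. Define
$$
c_j=\int_0^1\frac{y^{j+1}}{(2-y)^2}\,dy\le\frac1{j+2}.
$$

**$\textsf{factor}$**

1. Flip once. If the result is $-1$, return $1$.
2. Otherwise make new flips until the sign changes. Let $\sigma$ be the sign and $R\ge1$ the length of the initial run.
3. Set $\Xi=\sigma(c_1+\cdots+c_R)$ and return $1+\Xi$.

**Theorem 2.3.** *The output $U$ of $\textsf{factor}$ satisfies*
$$
2\theta^2\,\mathbb E(U)=F(\theta),\qquad\mathbb E(U^2)\le26+4s\ln^2\rho,
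$$
*where $s\ln^2\rho=0$ if $s=0$. It uses at most $2+\rho$ flips on average.*

*Proof.* If $s=0$ then $U=1$ and the claims are immediate. Otherwise $\mathbb E(\sigma\mathbf 1\{R\ge j\})=s^j-(1-s)^j$, so
$$
\mathbb E(\Xi)=\int_0^1\left[\frac{s}{1-ys}-\frac{1-s}{1-y(1-s)}\right]\frac{y^2\,dy}{(2-y)^2}. \tag{5}
$$
The bracket equals $4\theta/((2-y)^2-y^2\theta^2)$. Substituting $x=y/(2-y)$ gives
$$
\theta^2\,\mathbb E(\Xi)=\int_0^1\frac{2\theta^3x^2}{1-\theta^2x^2}\,dx=\ln\rho-2\theta.
$$
Hence $2\theta^2\mathbb E(U)=2\theta^2+(1+\theta)(\ln\rho-2\theta)=F(\theta)$.

Next, $\mathbb E(R)=\rho+1/\rho$ and $|\Xi|\le\ln(R+2)$. Since $\ln^2$ is concave on $[3,\infty)$,
$$
\mathbb E(\Xi^2)\le\ln^2(2+\rho+1/\rho)\le(\ln4+|\ln\rho|)^2\le12+2\ln^2\rho. \tag{6}
$$
The second moment bound follows from $\mathbb E(U^2)\le2+2s\,\mathbb E(\Xi^2)$. The mean number of flips is $1+s(1+\rho+1/\rho)\le2+\rho$. ∎

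The two factors are now combined.

**$\textsf{local\_kl}$**

1. Draw a token $A\sim m$ by querying a uniformly chosen model.
2. Using independent flips for $A$, obtain $Y$ from $\textsf{square}$ and $U$ from $\textsf{factor}$.
3. Return $Z=2YU$.

**Theorem 2.4.** *The output satisfies $\mathbb E(Z)=d$ and*
$$
\mathbb E(Z^2)\le208\,d+8v+1872/M.
$$
*The mean number of queries is $O\big(K\ln M+\sum_{a:p(a)>0}p(a)/q(a)\big)$.*

*Proof.* Given $A$, the mean is $F(\theta_A)$, so (4) gives unbiasedness. Theorems 2.2 and 2.3 also give
$$
\mathbb E(Z^2\mid A)\le104\,(2\theta^2+18/M)+16s\ln^2\rho.
$$
Average over $A$, using $ms=p/2$ and
$$
\sum m\theta^2=\frac12\sum\frac{(p-q)^2}{p+q}\le\sum(\sqrt p-\sqrt q)^2\le d.
$$
Token $a$ is chosen with probability $m(a)$, and each of its flips costs $1/m(a)$ queries on average. By Wald's identity the total is at most $1+\sum_{a:m(a)>0}(42+84\ln M+\rho_a)$. ∎

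### 2.3 A known reference model

When the probabilities of $Q$ are known, only queries to $P$ count, and the term $\sum p/q$ can be removed. Here $p,q$ stand for $p(A),q(A)$.

Replace step 2 of $\textsf{factor}$ as follows. Query $P$ until the answer is $A$, and add up one independent rate-one exponential for each query. As in Huber's estimate of a Bernoulli mean [12], the sum $T$ is exponential with rate $p$. In step 3, use
$$
\Xi=\int_0^1\frac{e^{-qT/(1-y)}-\big(1-e^{-(1-y)qT}\big)}{1-y}\cdot\frac{y^2\,dy}{(2-y)^2}.
$$
Since $\mathbb E(e^{-\lambda T})=p/(p+\lambda)$, this has mean (5).

The inequalities $e^{-x}\le\min\{1,1/x\}$ and $1-e^{-x}\le\min\{1,x\}$ bound each of the two nonnegative integrals by $1+|\ln(qT)|$. Hence $|\Xi|\le1+|\ln(pT)|+|\ln\rho|$. The variable $pT$ is a rate-one exponential whatever $p$ is, and $\mathbb E\ln^2(pT)<2$. So the final bound in (6) still holds.

The new step costs $s/p=1/(2m(A))$ queries on average. Theorem 2.4 therefore holds with $O(K\ln M)$ queries.

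## 3 The two-stage algorithm

Let $d_t$ and $v_t$ be the values of $d$ and $v$ at the prefix $X_{<t}$. The chain rule says that $D=\sum_t\mathbb E(d_t)$. Set
$$
W=\sum_t\mathbb E(v_t),\qquad\kappa=\frac1n\sum_t\mathbb E\,\frac1{Q(X_t\mid X_{<t})}.
$$

**$\textsf{round}$**

1. Given $M$ and $\beta\ge1$, draw $X\sim P$.
2. Select each position $t$ independently with probability $1/\beta$, and run $\textsf{local\_kl}$ at each selected prefix $X_{<t}$.
3. Return $\beta$ times the sum of the outputs.

The next result does not assume (1).

**Theorem 3.1.** *If $D<\infty$, the output of $\textsf{round}$ has mean $D$ and variance at most*
$$
2V+2W+\beta\,(208D+8W+1872\,n/M).
$$
*It uses $n+O\big((n/\beta)(K\ln M+\kappa)\big)$ queries on average.*

*Proof.* Given $X$, the output is a sum of independent terms with total mean $\sum_td_t$. By Theorem 2.4, its conditional variance is at most $\beta\sum_t(208d_t+8v_t+1872/M)$.

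The difference $\ell-\sum_td_t$ is a sum of martingale differences, with second moment at most $W$. Hence $\mathbb E(\sum_td_t)^2\le2V+2W$, and the law of total variance applies. The cost follows from Theorem 2.4. ∎

Write $b=2+\ln B$. By (1) and Theorem 1.1,
$$
V\le\beta D,\qquad W\le2bD,\qquad\kappa\le KB. \tag{7}
$$
The variance of a round is then at most $700\beta b(D+n/M)$. Also $D\le\beta$, because $D^2\le V$.

For $0<g\le\beta$ and $0<\eta\le1$, let a *$(g,\eta)$-batch* be the average of $\lceil700\beta b/(\eta^2g)\rceil$ independent rounds with $M=\lceil2+(n/g)^2\rceil$. It has mean $D$ and variance at most
$$
\eta^2g\,\big(D+g\,\phi(g)\big),\qquad\phi(g)=\min\{g/n,\ n/g\}\le1. \tag{8}
$$

The right choice of $g$ is about $D$, which is unknown. As in [5, 13], a rough first stage sets the sample size of the second. Medians reduce the failure probability [10].

**$\textsf{two\_stage\_kl}$**

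1. Given $\epsilon,\delta\in(0,1)$, let $k$ be the least odd integer that is at least $\max\{3,\log_2(2/\delta)\}$.
2. For $j=0,1,\ldots$, set $g_j=\beta2^{-j}$ and take the median of $k$ fresh $(g_j,1/20)$-batches. Stop when this median is at least $g_j$, and set $g=g_j$.
3. Return the median of $k$ fresh $(g,\epsilon/20)$-batches.

**Theorem 3.2.** *The algorithm $\textsf{two\_stage\_kl}$ is an $(\epsilon,\delta)$-ras for $\mathcal C(n,K,B,\beta)$.*

*Proof.* If each batch is bad with probability at most $x$, then at least half of $k$ batches are bad with probability at most $(4x)^{k/2}$. Each bound on $x$ below comes from (8) and Chebyshev's inequality.

When $g_j\ge2D$, a batch reaches $g_j$ with probability at most $x_j=(D/g_j+\phi(g_j))/100$. Over these $j$, the terms $D/g_j$ sum to at most $1$ and the terms $\phi(g_j)$ sum to at most $4$. So
$$
\mathbb P(g\ge2D)\le\sum_j(4x_j)^{k/2}\le\Big(\sum_j4x_j\Big)^{k/2}\le2^{-k}.
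$$

When $g_j\le D/2$, a batch falls below $g_j$ with probability at most $3/400$. The first stage continues past such a level with probability at most $4^{-k}$. In particular, it ends almost surely.

Given $g<2D$, a second-stage batch has variance at most $6\epsilon^2D^2/400$. The median then misses $D$ by more than $\epsilon D$ with probability at most $(24/400)^{k/2}\le2^{-k}$. The total failure probability is at most $2^{1-k}\le\delta$. ∎

### 3.1 Running time

**Theorem 3.3.** *The running time of $\textsf{two\_stage\_kl}$ is bounded by (2). If $Q$ is known, the term $KB$ can be omitted.*

*Proof.* By Theorem 3.1, a $(g,\eta)$-batch costs $O(\eta^{-2}N(g))$, where
$$
N(g)=\frac{nb}{g}\big(\beta+KB+K\ln(2+n/g)\big).
$$
Note that $2N(g)\le N(g/2)\le4N(g)$.

Let $j^*$ be the first index with $g_{j^*}\le D/2$. Since $g_0\ge D$, it satisfies $g_{j^*}>D/4$. Level $j^*+i$ is reached with probability at most $4^{-ki}\le64^{-i}$. Given that level $j$ is reached, its expected cost, including a possible second stage, is $O(k\epsilon^{-2}N(g_j))$. The sums below and above $j^*$ are both geometric, and total $O(k\epsilon^{-2}N(D))$. For known $Q$, use Section 2.3. ∎

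### 3.2 Other settings

*A ratio bound on whole strings.* The classical assumption [4, 11] is that $P(x)\le BQ(x)$ for every string $x$. This does not bound the next-token ratios. It still implies (7) with $\beta=b$, and so Theorems 3.2 and 3.3 apply.

To see this, let $\Gamma_t=\ln B-\ln(P(X_{\le t})/Q(X_{\le t}))\ge0$. The next-token ratios at $X_{<t}$ are at most $e^{\Gamma_{t-1}}$, which has mean at most $B$. Hence $\kappa\le KB$. Theorem 1.1 gives $V\le bD$ and $v_t\le(2+\Gamma_{t-1})d_t$. Therefore
$$
\mathbb E(\Gamma_{t-1}^2-\Gamma_t^2)=\mathbb E(2\Gamma_{t-1}d_t-v_t)\ge\mathbb E(v_t-4d_t).
$$
Summing yields $W-4D\le\ln^2B-\mathbb E(\ln B-\ell)^2\le2D\ln B$.

*Subcube queries.* Here drawing $X$ takes one query instead of $n$, so the second condition in (1) can be dropped by taking $\beta=2+n\ln B$. For fixed $K$ and $B$, the proof of Theorem 3.3 then gives
$$
O\big(n\ln(2+n/D)\ln(2/\delta)/(\epsilon^2D)\big)
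$$
subcube queries.

For additive error $\alpha\le n$ with probability $2/3$, average rounds that use $M=2$ and $\beta=n$. Each has variance $O(n^2\ln^2B)$ by Theorems 1.1 and 3.1. With $Q$ known, as in [3], the total is $O(K\ln^2B\cdot n^2/\alpha^2)$ subcube queries.

The order $n^2/\alpha^2$ is optimal when $\alpha/n$ is below a small constant and $n\geq 2$. Let $Q$ be uniform on bit strings. Under $P_\gamma$, the first bit is $1$ with probability $(1+\gamma)/2$. The other bits are then independent, with mean $3/4$ if the first bit is $1$ and mean $1/2$ otherwise.

The divergences of $P_0$ and $P_\gamma$ from $Q$ differ by $\Omega(n\gamma)$. For $\gamma\le1/2$, the ratio $P_\gamma/P_0$ is $1+O(\gamma)$ under any conditioning, so each query adds $O(\gamma^2)$ to the divergence between the two transcript laws. Taking $\gamma$ to be a large multiple of $\alpha/n$ proves the claim.

## 4 Lower bounds

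**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Suppose that $n\ge C$, $K\ge2$, $B\ge2$, and*
$$
\epsilon,\delta\le1/20,\qquad\epsilon,\delta,D_0\ge2^{-n/20},\qquad C(1+D_0)\le\beta\le n.
$$
*Take any $(\epsilon,\delta)$-ras for $\mathcal C(n,K,B,\beta)$, and let $T$ be its worst running time over pairs in the class with $D_0/2\le D\le2D_0$. Then*
$$
T\ge c\,\frac{n\,(\beta+\ln(n/D_0))}{\epsilon^2D_0}\,\ln\frac1\delta. \tag{9}
$$
*If also $K\ge3$, $\beta\ge C\ln B$ and $\max\{\epsilon,D_0/n\}\le1/(C\ln^3(KB))$, then*
$$
T\ge c\,\frac{nKB}{\epsilon^2D_0\ln^6(KB)}\,\ln\frac1\delta. \tag{10}
$$

The proof uses three constructions, one for each term.

### 4.1 Reduction to one source

Call two of the tokens $0$ and $1$. Wherever nothing else is specified, both models return a fair bit. As in the lower bound of [16], the first $r=\lfloor n/3\rfloor$ fair bits name a *block* $z$. Let $D_z$ and $V_z$ be the means of $\ell$ and $\ell^2$ given the block. Then $D$ and $V$ are their averages over the $2^r$ blocks.

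Each construction has two priors, numbered $0$ and $1$. Under either prior, the pair is determined by iid random parameters called *sources*, laid out in the same way in every block. A query either has a fixed answer distribution, or is assigned to one source and depends only on that source. All next-token ratios are at most $\min\{B,e^n\}$.

**Theorem 4.2.** *Under the first set of assumptions of Theorem 4.1, suppose that*
$$
\mathbb E_0(D_z)=D_0,\qquad\mathbb E_1(D_z)=(1+8\epsilon)D_0,\qquad\mathbb E_0(V_z),\ \mathbb E_1(V_z)\le\beta D_0/2. \tag{11}
$$
*Suppose also that every deterministic adaptive strategy making a bounded number $\tau$ of queries to one source has transcript laws $f_0,f_1$ with*
$$
\mathrm{KL}(f_0\|f_1)\le\iota\,\mathbb E_0(\tau). \tag{12}
$$
*Then $T\ge\ln(1/\delta)/(30\iota)$.*

Lee and Valiant [14] use a reduction of this kind for mixtures of coins.

*Proof.* By Theorem 1.1, $D_z\le n^2$ and $V_z\le3n^4$. Under either prior, call the pair *good* if $D$ is within $\epsilon D_0$ of its mean and $V\le3\beta D_0/4$. By Chebyshev's inequality this fails with probability $O(n^82^{-r}/(\epsilon D_0)^2)$, which is at most $\delta$ for large $n$. Good pairs belong to the class and have $D_0/2\le D\le2D_0$.

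Assume $T<\infty$, and cut the algorithm off after $10T$ queries. Let $E$ be the event that it finishes with an output below $(1+4\epsilon)D_0$. Since $(1+\epsilon)^2<1+4\epsilon<(1-\epsilon)(1+7\epsilon)$,
$$
\mathbb P_0(E)\ge1-2\delta-0.1\ge0.8,\qquad\mathbb P_1(E)\le2\delta.
$$
By data processing, the divergence between the two laws of the whole run is at least $0.8\ln(1/(2\delta))-\ln2\ge\frac13\ln(1/\delta)$.

For the other direction, fix the algorithm's randomness and the randomness used for unassigned queries. Give each source its own random tape for answering queries. Because sources are independent, the log likelihood ratio of a transcript is a sum with one term per source.

Condition on the parameters and tapes of all sources but one. The algorithm is then a deterministic strategy for the remaining source, so (12) bounds the mean of that term. Summing over sources bounds the divergence by $10T\iota$. ∎

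In the first and third constructions there is one source for each block $z$ and position $t>r$. That source alone determines the next-token distributions there. Write $\mu=D_0/(n-r)$. The first two conditions in (11) then say that $d$ has mean $\mu$ under prior $0$ and $(1+8\epsilon)\mu$ under prior $1$.

The terms of $\ell$ are independent under the joint law of the sources and the string. So if the ratios are at most $B'$, Theorem 1.1 gives
$$
\mathbb E_i(V_z)\le2(2+\ln B')D_0+4D_0^2.
$$
This is at most $\beta D_0/2$, with $B'=2$ in the first construction and $B'=B$ in the third.

### 4.2 The logarithm

The divergence is spread evenly over many scales, and a single query turns out to be useful for only a few of them.

Let $Q$ be uniform on bit strings. A source is a number $\theta$, and $P$ returns $1$ there with probability $(1+\theta)/2$. Regard these answers as $\pm1$ flips. Set
$$
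L=\lfloor\tfrac14\log_2(1/\mu)\rfloor,\qquad x_l=2^{-l-1},\qquad\theta_l=\tanh x_l,\qquad w_l=\nu/\theta_l^2\quad(1\le l\le L).
$$
Under prior $0$, the source equals $\theta_l$ with probability $w_l$ and is otherwise $0$. Under prior $1$, each $w_l$ is multiplied by $1+\eta$, where $\eta=8\epsilon$.

Choose $\nu$ so that $\mathbb E_0(d)=\mu$. Pinsker's inequality gives $d\ge\theta^2/2$, so $\nu\le2\mu/L$. Since $\theta_l\ge x_l/2$ and $\mu$ is small,
$$
\sum_l\sqrt{w_l}\le\sqrt{2\mu}\;2^{L+3}\le\tfrac12.
$$
In particular $\sum w_l\le1/4$, both priors are well defined, and (11) holds.

After $t$ flips with sum $S$, the likelihood ratio of $\theta_l$ against a fair coin is
$$
\Lambda_l=\exp(Sx_l-t\ln\cosh x_l).
$$
Call scale $l$ *active* if $8/5\le\Lambda_l\le4$.

**Theorem 4.3.** *For every $(t,S)$, at most four scales are active.*

*Proof.* On $[0,1]$ it holds that $5x^2/12\le\ln\cosh x\le x^2/2$. Let $x$ be the largest $x_l$ of an active scale. Its log likelihood ratio is positive, so $tx<12S/5$. For any $x_l\le x/2$,
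$$
t\ln\cosh x_l\le txx_l/4\le0.6\,Sx_l,
$$
and hence $0.4\,Sx_l\le\ln\Lambda_l\le Sx_l$. If this scale is active, then $\ln(8/5)\le Sx_l\le2.5\ln4$. The endpoints have ratio less than $8$, so there are at most three such scales. ∎

**Theorem 4.4.** *These priors satisfy (12) with $\iota=100\eta^2\nu$.*

*Proof.* Write $\mathbb E_*$ for expectation under a fair coin, and evaluate each $\Lambda_l$ at the stopping time $\tau$. Put $\Delta=\sum w_l(\Lambda_l-1)$. The laws $f_0,f_1$ have densities $1+\Delta$ and $1+(1+\eta)\Delta$ with respect to the fair law. Split $\Delta=\Delta_1+\Delta_2$, where
$$
\Delta_1=\sum w_l(\Lambda_l-3)^+,\qquad\Delta_2=\sum w_l(\min\{\Lambda_l,3\}-1).
$$
Since $1+(1+\eta)\Delta\ge\frac12+\Delta_1$, the chi-squared bound gives
$$
\mathrm{KL}(f_0\|f_1)\le\mathbb E_*\frac{\eta^2\Delta^2}{1+(1+\eta)\Delta}\le\eta^2\,\mathbb E_*(2\Delta_1+4\Delta_2^2). \tag{13}
$$

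For $\Delta_1$, let $\psi$ be the continuously differentiable function that is zero on $[0,2]$, has second derivative $1$ on $(2,3)$, and is linear afterwards. Then $\psi(\lambda)\ge(\lambda-3)^+$.

A fair flip multiplies $\Lambda_l$ by $1\pm\theta_l$, with $\theta_l\le1/4$. If scale $l$ is inactive, then $\psi$ is linear between the two possible new values, and the mean change in $\psi(\Lambda_l)$ is zero. If it is active, Taylor's theorem bounds the mean change by $\Lambda_l^2\theta_l^2/2\le8\theta_l^2$. Sum over the flips before $\tau$, and use $w_l\theta_l^2=\nu$ and Theorem 4.3. This gives
$$
\mathbb E_*(\Delta_1)\le32\nu\,\mathbb E_*(\tau).
$$

For $\Delta_2$, note that $(\min\{\lambda,3\}-1)^2\le6(\lambda-1-\ln\lambda)$. Optional stopping gives
$$
\mathbb E_*(\Lambda_l-1-\ln\Lambda_l)=-\tfrac12\ln(1-\theta_l^2)\,\mathbb E_*(\tau)\le\theta_l^2\,\mathbb E_*(\tau).
$$
By the Cauchy–Schwarz inequality,
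$$
\mathbb E_*(\Delta_2^2)\le\Big(\sum w_l^{1/2}\Big)\Big(\sum6w_l^{3/2}\theta_l^2\Big)\mathbb E_*(\tau)\le\tfrac32\nu\,\mathbb E_*(\tau).
$$
So (13) is at most $70\eta^2\nu\,\mathbb E_*(\tau)$. Under prior $0$ the coin is fair with probability at least $3/4$, so $\mathbb E_*(\tau)\le\frac43\mathbb E_0(\tau)$. ∎

Thus $\iota=O(\epsilon^2\mu/L)$, and Theorem 4.2 gives the logarithmic term of (9).

### 4.3 The second moment term

The remaining constructions use sources of two *types*. Type $1$ has probability $u\le1/4$ under prior $0$ and $(1+\eta)u$ under prior $1$, where $\eta\le1$. Let $h_0,h_1$ be the transcript laws for the two types. Then $f_1-f_0=\eta u(h_1-h_0)$ and $f_1\ge u(h_0+h_1)$. The chi-squared bound gives
$$
\mathrm{KL}(f_0\|f_1)\le2\eta^2u\,\mathrm{TV}(h_0,h_1). \tag{14}
$$
From here on $\mathbb E_*$ denotes expectation under type $0$. As before, $\mathbb E_*(\tau)\le\frac43\mathbb E_0(\tau)$.

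Let each block be one source, consisting of a type and an independent uniform password in $\{0,1\}^r$. After $z$, both models spell out the password as long as the prefix agrees with it. In a block of type $1$, at prefixes containing the complete password, $P$ returns $1$ at the next $j=\lfloor\beta/8\rfloor$ positions. All other answers are fair bits.

Type $0$ has $D_z=V_z=0$. Type $1$ has $D_z=j\ln2$ and $V_z=D_z^2$. So (11) holds with $u=D_0/(j\ln2)\le1/4$ and $\eta=8\epsilon$.

Allow each query to reveal the whole next-token distribution, which only helps the algorithm. There are three possible answers. The two types give the same answers until some query contains the complete password.

The first $\lfloor r/2\rfloor$ queries of a deterministic strategy come from a fixed set of at most $3^{r/2}$ queries. Each member of that set contains the password with probability at most $2^{-r}$. A strategy that queries at all has $\tau\ge1$, so
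$$
\mathrm{TV}(h_0,h_1)\le(\sqrt3/2)^r+2\,\mathbb E_*(\tau)/r=O(\mathbb E_*(\tau)/n).
$$
By (14), $\iota=O(\epsilon^2D_0/(\beta n))$. Theorem 4.2 gives the $\beta$ term, even with visible probabilities. This completes (9).

### 4.4 The alphabet and the ratio

The last construction uses moment matching, as in [4, 11, 18]. Let $J=\lfloor(K-1)/2\rfloor$. Now set $L=\lceil2\log_2J\rceil+L_0$ for a large absolute constant $L_0$, and $\zeta=L^{-3}$.

No polynomial of degree at most $L$ is within $1/10$ of $\ln x$ on $[\zeta,1]$. By Markov's inequality for polynomials, its derivative would be $O(L^2\ln L)$. It could then rise by only $O(\ln L/L)$ between $\zeta$ and $2\zeta$, whereas it must rise by at least $\ln2-1/5$.

For a continuous function on a compact interval, there are two distributions with the same first $L$ moments under which its means differ by twice its best degree-$L$ uniform approximation error [18]. So there are distributions $\pi_0,\pi_1$ on $[\zeta,1]$ with the same first $L$ moments, for which the mean of $\ln(1/x)$ is larger under $\pi_1$ by at least $1/5$.

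A source of type $i$ consists of iid draws $x_1,\ldots,x_J$ from $\pi_i$. Using the token $0$ and $J$ pairs of other tokens $(a_j,a_j')$, set
$$
p(a_j)=\frac wJ,\qquad p(a_j')=0,\qquad q(a_j)=\frac{w'x_j}J,\qquad q(a_j')=\frac{w'(1-x_j)}J,
$$
where $w'=w/(\zeta B)$. The remaining mass goes to token $0$. For $w\le20\mu$, the assumptions give $w,w'\le1/2$, and so $p\le Bq$. Moreover,
$$
d=\mathrm{KL}\big(\mathrm{Bern}(w)\,\|\,\mathrm{Bern}(w')\big)+\frac wJ\sum_j\ln\frac1{x_j}.
$$

Take $u=1/4$. The first term of $d$ lies between $0$ and $w\ln B+2w'$, so
$$
w/20\le\mathbb E_0(d)\le w\,(\ln B+L^3+3\ln L).
$$
By continuity, some $w\le20\mu$ has $\mathbb E_0(d)=\mu$, and then $\mu/w=O(\ln^3(KB))$. Choose $\eta$ so that $\mathbb E_1(d)=(1+8\epsilon)\mu$. It satisfies $\eta\le160\epsilon\mu/w\le1$, and (11) holds.

Only queries to $Q$ depend on the source. Each gives an answer other than $0$ with probability $w'$. Generate the list of these rare answers in advance.

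The probability that some pair occurs more than $L$ times among the first $J$ entries is at most $J/(L+1)!\le1/J$. Given any sequence of pairs for which this does not happen, moment matching makes the law of those entries the same for both types. So the first $J$ entries can be coupled to differ with probability at most $1/J$.

Use the same independent randomness for both types to decide which answers are rare. Let $R$ be the number of rare answers seen under type $0$. The transcripts differ only if $R>J$, or if $R\ge1$ and the first $J$ entries differ. The event $R\ge1$ is independent of the lists. Hence
$$
\mathrm{TV}(h_0,h_1)\le2\,\mathbb E_*(R)/J=2w'\,\mathbb E_*(\tau)/J.
$$
By (14),
$$
\iota=O\!\left(\frac{\eta^2w'}J\right)=O\!\left(\frac{\epsilon^2\mu}{JB}\cdot\frac\mu w\,L^3\right)=O\!\left(\frac{\epsilon^2\mu\ln^6(KB)}{KB}\right).
$$
Theorem 4.2 gives (10), which finishes the proof of Theorem 4.1. ∎

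## 5 Conclusion

Estimating the two log likelihoods separately adds noise at every position, including positions where the models agree. A pair of stopped walks removes almost all of this noise, at logarithmic cost and without bias. For a fixed alphabet and ratio bound, and over the range of Theorem 4.1, the resulting running time
$$
\frac{n\,(\beta+\ln(n/D))}{\epsilon^2D}\,\ln\frac1\delta
$$
is optimal up to a constant. When $K$ and $B$ grow, the upper and lower bounds agree only up to logarithmic factors, and those factors remain open.

## References

1. T. Adar, E. Fischer and A. Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. *RANDOM*, 2024.
2. A. Amini, T. Vieira and R. Cotterell. Better estimation of the Kullback–Leibler divergence between language models. *NeurIPS*, 2025.
3. A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. *COLT*, 2023.
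4. Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli. Estimation of KL divergence: optimal minimax rate. *IEEE Trans. Inform. Theory* 64, 2018.
5. P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29, 2000.
6. M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30, 1959.
7. S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
8. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Chapter III. Wiley, 1968.
9. M. A. Girshick, F. Mosteller and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* 17, 1946.
10. M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
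11. Y. Han, J. Jiao and T. Weissman. Minimax estimation of divergences between discrete distributions. *IEEE J. Sel. Areas Inform. Theory* 1, 2020.
12. M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms* 50, 2017.
13. M. Huber. Tight relative estimation in the mean of Bernoulli random variables. arXiv preprint, 2022.
14. J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
15. K. S. Meel, G. Kumar and Y. Pote. Distance estimation for high-dimensional discrete distributions. *AISTATS*, 2025.
16. E. Price, K. Tian, Z. Xun and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
17. B. van Opheusden, L. Acerbi and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Comput. Biol.* 16, 2020.
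18. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
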